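# What Does a "Free Lunch" Cost in Neural Architectures? Supernet Size and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**  Chen, Huang and Wang (2023) study networks wired from ReLU layers, skip connections and zero edges. They argue that, at a fixed parameter budget, no architecture is best in expressivity, convergence and generalization together. We ask how much larger the budget must be for one architecture to match all the others. An architecture *hosts* another if freezing some of its weights turns it into the same parameterized model, so that the two agree in all three aspects on every dataset. We take inputs to be nonnegative and charge only for the $m\times m$ layers. For width $m=L^{\mu+o(1)}$ with $0\le\mu\le1$, we prove that the smallest architecture hosting every $L$-layer architecture has
$$L^{\omega(1-\mu,\,1-\mu,\,\mu)+o(1)}$$
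layers, where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication. The construction is exact, and the lower bound also covers approximation to arbitrary accuracy. In particular, at $L=m^2$ the budget overhead is subpolynomial if and only if $\omega=2$. Combined with recent matrix multiplication bounds, our result gives $L^{2+o(1)}/m^2$ layers for $\mu\le1/3$. In that range, merely expressing the same functions already requires this many.

## 1 Introduction

Neural architecture search (NAS) assumes that the wiring of a network matters even when its parameter count is fixed. Chen et al. (2023) examine this assumption in a space of directed acyclic graphs whose edges are ReLU layers, skip connections or zeros. Their bounds at random initialization, together with their experiments, indicate that expressivity favors deep graphs, while convergence and generalization favor wide ones. They call this conflict "no free lunch". In an appendix, they ease it by merging two graphs into a small supernet and pruning the result.

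Their comparison keeps the budget fixed, so it does not say how much extra budget would make the choice of graph unnecessary. Suppose that one graph could be set to behave exactly like any graph with $L$ layers. It would then attain the best value of each of the three scores, and every trade-off between them. The obvious such graph places a switchable layer between every pair of layers and has $\Theta(L^2)$ layers. The obvious lower bound is $L$.

*Q1: How many layers does one architecture need in order to reproduce every architecture with $L$ layers, including its training and its test error?*

The cost might come entirely from having to reproduce training. This suggests a weaker requirement.

*Q2: How many layers does it need just to express all of their functions?*

We answer Q1 up to a factor $L^{o(1)}$ at every polynomial width. The answer turns out to be a matrix multiplication exponent, although the question mentions no algorithm. Throughout, inputs are nonnegative, skip connections are free, and frozen layers count toward the budget. Our contributions are the following.

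- **A construction.** We turn fast matrix multiplication algorithms into supernets that lie inside the architecture space itself.
- **A matching lower bound.** We show that every supernet, including one that is only arbitrarily accurate, yields a matrix multiplication algorithm of the corresponding exponent. At $L=m^2$, the smallest supernet therefore has $m^{\omega+o(1)}$ layers.
- **No free lunch for expressivity alone.** For $m\ge3$, Q2 requires $\Omega(L+L^2/m^2)$ layers. This is optimal up to $L^{o(1)}$ when $m\le L^{1/3}$ or $m\ge L$, and up to $L^{1/8+o(1)}$ in between.

## 2 Related Works

### 2.1 Architecture Spaces and Supernets

Chen et al. (2022, 2023) and Zhu et al. (2022) compare architectures through kernel eigenvalues. Weight-sharing NAS instead keeps a supernet with a switch or gate for every candidate edge (Pham et al., 2018; Liu et al., 2019). DenseFormer similarly learns one scalar per pair of blocks (Pagliardini et al., 2024). A scalar gate shared across channels is not an operation of the space considered here, and our theorem measures the cost of doing without it.

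Conversions between depth and width (Vardi et al., 2022; Brunck et al., 2026) and depth separations (Telgarsky, 2016) concern the functions that networks compute. Q1 also requires the dependence on the weights to be preserved. We know of no earlier nontrivial bound for Q1 in this space.

### 2.2 Universal Circuits and Matrix Multiplication

- **Universal circuits.** The closest precedent is the universal circuit of Valiant (1976), with algebraic and neural relatives in Raz (2010) and Dao et al. (2020). These constructions charge for wires. In our space wires are free, so $L$ layers can have $\Theta(L^2)$ interconnections, while the only adjustable unit is a dense matrix. Our notion of hosting is a projection in the sense of Valiant (1979).
- **Exponents.** It is now known that $\omega\le9/4$ (OpenAI, 2026), with corresponding rectangular bounds (Uznański, 2026; Amanov et al., 2026; Li, 2026). We use these only to evaluate our exponent numerically.
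- **Borrowed techniques.** Our construction uses the dyadic schedule of online multiplication (Fischer and Stockmeyer, 1974), a three-pass transposition (see Catanzaro et al., 2014), and evaluation–interpolation. Our lower bound extracts a multilinear part in the manner of Strassen (1973), and uses the tensor cancellation argument familiar from Schönhage (1981) and Strassen (1988). The new result is the reduction, in both directions, between supernets and matrix multiplication.

## 3 The Price of a "Free Lunch" in Network Architectures

This section describes the results informally. Section 4 states them precisely, and the appendices prove them.

### 3.1 Hosts and Guests

A *host* reproduces a *guest* by placing the guest's weights in some of its layers and freezing the remaining layers at suitable values. Only these settings may depend on the guest. The host's graph stays fixed.

Once configured, the host has the guest's map from inputs and trainable weights to outputs. From the same initialization it therefore has the same curvature, output kernel, tangent kernel, gradient descent iterates and test error.

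Let $U(L,m)$ be the least number of layers in an architecture of width $m$ that hosts all architectures of width $m$ with at most $L$ layers.

### 3.2 How the Price Depends on the Width

#### 3.2.1 Construction

The wiring of a guest is a triangular matrix, which multiplies the array of earlier features. The host stores this matrix in its frozen weights. A fast matrix multiplication algorithm consists of fixed linear combinations and a small number of products. Skip connections supply the combinations, and each product takes a constant number of layers (Theorem 4.1).

#### 3.2.2 Lower Bound

The frozen weights may depend on the guest in an arbitrary way. Nevertheless, differentiating the host with respect to the guest's wiring produces a bilinear algorithm. Cancelling the tensor of a single layer from this algorithm leaves exactly the matrix product used in the construction (Theorem 4.2).

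#### 3.2.3 The Price

The two bounds meet (Theorem 4.3 and Corollary 4.4). The table omits factors of $L^{o(1)}$.

| Width $m=L^\mu$ | Smallest host $U(L,m)$ | Overhead $U/L$ |
|---|---|---|
| $0\le\mu\le1/3$ | $L^{2-2\mu}$ | $L^{1-2\mu}$ |
| $1/3<\mu<1$ | $L^{\omega(1-\mu,1-\mu,\mu)}$ | between $L^{\max\{0,1-2\mu\}}$ and $L^{(1-\mu)^2/(4\mu)}$ |
| in particular, $\mu=1/2$ | $L^{\omega/2}$ | between $1$ and $L^{1/8}$ |
| $\mu\ge1$ | $L$ | $1$ |

**Implications.**

- *For $\mu<1/2$, "no free lunch" survives a polynomial increase of the budget.* This holds even if we ask only for the same functions (Theorem 4.5).
- *For $\mu\ge1$, it does not survive freezing and a subpolynomial increase.* One graph, with one path count and one list of path depths, then realizes every trade-off available in the space.
- *At $\mu=1/2$, the question is equivalent to whether $\omega=2$.* A polynomial lower bound on the overhead there would prove $\omega>2$. A subpolynomial upper bound would prove $\omega=2$.

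*Remark 3.1.* Chen et al. (2023) initialize all layers randomly and train all of them. We allow freezing, so our construction does not contradict their comparison. A host reproduces each winner under its own configuration, and no single configuration need maximize all three scores. Our lower bounds concern reproducing models or functions, which demands more than matching three numerical scores.

## 4 Formal Results

### 4.1 Problem Setup and Notations (for Section 3.1)

**Architectures.** An architecture has nodes $X^{(0)},\dots,X^{(H)}\in\mathbb R^m$, where $H$ is arbitrary. Each node after the first is the sum of its incoming edges. An edge is a zero map, an identity map, or a *layer* $X\mapsto\sigma(WX)$, where $W\in\mathbb R^{m\times m}$ and $\sigma$ is the ReLU. We absorb the usual factor $\sqrt{2/m}$ into $W$. The input $x=X^{(0)}$ is nonnegative, as it is for an image or after a ReLU stem.

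We write $|\mathcal A|$ for the number of layers of $\mathcal A$, so that $\mathcal A$ has $|\mathcal A|m^2$ parameters. Order the layers by their head nodes, and expand every node along skip connections. An architecture with $L$ layers then takes the form
$$y_0=x,\qquad u_t=\sum_{s<t}a_{ts}y_s,\qquad y_t=\sigma(W_tu_t),\qquad F_{\mathcal A}(x;W)=u_{L+1}.\tag{1}$$
The nonnegative integers $a_{ts}$ count paths made of skip connections. Conversely, every such array comes from an architecture: by repeated doubling, a coefficient $a\ge1$ needs $O(\log 2a)$ extra nodes and no layers.

**Hosting.** A *configuration* of $\mathcal B$ for $\mathcal A$ replaces each scalar weight of $\mathcal B$ by either a real constant or one of the scalar weights of $\mathcal A$. Repetitions are allowed. We use three notions, listed from strongest to weakest.

- $\mathcal B$ hosts $\mathcal A$ *layerwise* if it hosts $\mathcal A$ by a configuration that copies each $W_t$ into exactly one layer and makes all other layers constant.
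- $\mathcal B$ *hosts* $\mathcal A$ if some configuration computes $F_{\mathcal A}(x;W)$ for all $x\ge0$ and all $W$.
- $\mathcal B$ hosts $\mathcal A$ *approximately* if, for every $\varepsilon>0$, some configuration has error at most $\varepsilon$ whenever $x$ and $W$ have entries in $[0,1]$.

**Tensors.** Let $\langle p,q,r\rangle$ be the tensor of multiplying a $p\times q$ matrix by a $q\times r$ matrix. Let $R$ denote tensor rank over $\mathbb Q$, and let $\widetilde R(T)=\lim_jR(T^{\otimes j})^{1/j}$ be the asymptotic rank. Define
$$\omega(a,b,c)=\lim_{N\to\infty}\log_NR\big(\langle\lceil N^a\rceil,\lceil N^b\rceil,\lceil N^c\rceil\rangle\big),\qquad\omega=\omega(1,1,1).$$

We use two standard facts (Bini, 1980; Lotti and Romani, 1983; Bürgisser et al., 1997, Chapters 15 and 20).

- **(F1)** The function $\omega(a,b,c)$ is symmetric, homogeneous, and $1$-Lipschitz in each argument. It is at least $\max\{a+b,a+c,b+c\}$. Moreover, $\widetilde R(\langle p,q,r\rangle)=N^{\omega(\log_Np,\log_Nq,\log_Nr)}$ for all $N>1$.
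- **(F2)** The asymptotic rank of a rational tensor is the same over $\mathbb Q$ and over $\mathbb C$. It is at most the complex border rank, which is the least $r$ such that the tensor is a limit of complex tensors of rank at most $r$.

### 4.2 Constructing a Host (for Section 3.2.1)

**Theorem 4.1** (Upper bound). *Let $L,m\ge2$. Let $N$ be the least power of two with $N\ge L+2$, let $b$ be the greatest power of two with $2b\le m$, and put $K=N/(2b)$. One architecture hosts, layerwise, every architecture with at most $L$ layers, using*
$$O\Big(L\log L+\sum_{k=2,4,8,\dots,K}\frac Kk\,R(\langle k,k,b\rangle)\Big)$$
*layers. The implied constant is absolute, and the sum is empty if $K<2$.*

### 4.3 Every Host Multiplies Matrices (for Section 3.2.2)

**Theorem 4.2** (Lower bound). *Let $m\ge2$, and suppose that $\mathcal B$ approximately hosts every architecture with at most $L$ layers. Then $|\mathcal B|\ge L$. If $L\ge2m$, then also*
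$$|\mathcal B|\ \ge\ \frac{\widetilde R(\langle k,k,m\rangle)}{4\log_2L},\qquad k=\Big\lfloor\frac L{2m}\Big\rfloor.\tag{2}$$
*For (2), it is enough that $\mathcal B$ approximately hosts those guests that have at most $L^C$ nodes, where $C$ is an absolute constant.*

The last sentence shows that (2) already applies to finite search spaces with polynomially many nodes.

### 4.4 The Exponent of the Price (for Section 3.2.3)

**Theorem 4.3** (Price of a free lunch). *Fix $\mu\ge0$. Let $L\to\infty$ with $m\ge2$ and $\log m/\log L\to\mu$. Then*
$$U(L,m)=L^{e(\mu)+o(1)},\qquad e(\mu)=\begin{cases}\omega(1-\mu,1-\mu,\mu),&\mu\le1,\\1,&\mu\ge1.\end{cases}$$
*The same holds for layerwise hosting and for approximate hosting.*

**Corollary 4.4.** *We have $U(m^2,m)=m^{\omega+o(1)}$, and $e(\mu)=1$ for all $\mu\ge1/2$ if and only if $\omega=2$. Moreover, $e(\mu)=2-2\mu$ for $\mu\le1/3$, and*
$$\max\{1,2-2\mu\}\le e(\mu)\le1+\frac{(1-\mu)^2}{4\mu}\qquad(1/3\le\mu\le1).$$

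### 4.5 Expressivity Alone (for Section 3.2.3)

**Theorem 4.5** (No most expressive architecture). *Let $L,m\ge3$. Suppose that every function computed by an architecture with at most $L$ layers is a pointwise limit, on $\mathbb R^m_{\ge0}$, of functions computed by $\mathcal B$. Then*
$$|\mathcal B|\ge\max\Big\{\frac{L-1}2,\ \frac{\lfloor(L-1)/2\rfloor^2}{m^2}\Big\}.$$

In particular, when $L\ge5m^2$, no architecture within the budget can approximate the functions of all the others. Every host satisfies the hypothesis of Theorem 4.5. By Corollary 4.4, the bound is therefore tight up to $L^{o(1)}$ for $\mu\le1/3$ and for $\mu\ge1$. In between, the gap in the exponent is at most $\min\{(3\mu-1)^2,(1-\mu)^2\}/(4\mu)\le1/8$.

## 5 Conclusion and Discussions

In the space of ReLU, skip and zero edges with nonnegative inputs, the smallest architecture that reproduces all $L$-layer architectures has the size of a rectangular matrix multiplication algorithm, up to a factor $L^{o(1)}$. Any further polynomial improvement of our construction would improve matrix multiplication itself.

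The results have three limitations. First, the budget counts layers only. The construction uses many skip connections and is not designed for numerical stability. Second, the lower bounds concern exact or arbitrarily accurate simulation, and a fixed tolerance might be cheaper. Third, for $1/3<\mu<1$ we have not determined whether expressing all functions is cheaper than hosting all models. By Corollary 4.4 and Theorem 4.5, a polynomial gap between the two would imply $\omega>2$.

## A Construction

### A.1 Signed Arithmetic

Call $v\in\mathbb R^b$ *stored* if two nodes hold $(\sigma(v),\sigma(-v),0)$ and $(\sigma(-v),\sigma(v),0)$. Call $v$ *available* if it is a rational combination of stored vectors whose coefficients do not depend on the guest.

Let $v$ be available, and let $d$ be a common denominator of its coefficients. Skip connections alone produce a node $(v',v'',0)$ with $v'-v''=dv$. For a negative coefficient, we use the second node of the stored pair. Two frozen layers can then store $Mv$, for any real $b\times b$ matrix $M$. We call these two layers a *gate*. The matrix $M$ may depend on the guest, but the wiring does not.

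Since $m<4b$, a vector in $\mathbb R^m$ splits into at most four zero-padded *slices* in $\mathbb R^b$. We can pass between nodes and slices as follows.

- Eight layers store all slices of a node.
- If all slices of a nonnegative vector $u\in\mathbb R^m$ are available, four layers produce a node equal to $u$. Each layer computes $\sigma((v'-v'')/d)=v$ in the coordinates of one slice, and the results are added.

### A.2 Transposition and Block Products

**Lemma A.1** (Transposition). *Let $\Delta$ divide $b$. View a $\Delta\times b$ matrix with available rows as $b/\Delta$ square blocks side by side. With fewer than $4\Delta$ gates, we can make available the rows of the matrix obtained by transposing every block.*

*Proof.* We describe one block $(X_{ij})$, with indices in $\{0,\dots,\Delta-1\}$ taken modulo $\Delta$. The same gates treat all blocks at once.

1. For each row $i$, one gate produces the vector $v_i$ whose coordinate $c$ is $X_{i,i+c}$.
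2. The values of $v(z)=\sum_iv_iz^i$ at $z=1,\dots,2\Delta-1$ are available. At each of these points, one gate multiplies coordinate $c$ by $z^c$. The results are values of a vector polynomial $w(z)$ of degree at most $2\Delta-2$.
3. By interpolation, the coefficients of $w(z)$ modulo $z^\Delta-1$ are available. The coefficient of $z^j$ has $X_{j-c,j}$ in coordinate $c$.
4. For each $j$, one gate moves coordinate $c$ to coordinate $j-c$. The result has $X_{ij}$ in coordinate $i$.

This uses $4\Delta-1$ gates. ∎

**Lemma A.2** (Block product). *Let $\Delta$ be a power of two, and let $Y\in\mathbb R^{\Delta\times b}$ have available rows. There is a fixed wiring whose gates can be set, for any $A\in\mathbb R^{\Delta\times\Delta}$, to make the rows of $AY$ available. It has at most $9\Delta$ gates if $\Delta\le b$, and at most $9R(\langle k,k,b\rangle)$ gates if $\Delta=kb$.*

*Proof.* Suppose that $\Delta\le b$. After the transposition of Lemma A.1, each of the $\Delta$ vectors consists of $b/\Delta$ columns of $Y$. Apply $\operatorname{diag}(A,\dots,A)$ to each vector, and transpose back.

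Suppose that $\Delta=kb$. Split $Y$ into $b\times b$ blocks $Y_1,\dots,Y_k$, and split $A$ into $b\times b$ blocks $A_{ij}$. Transposing the $Y_j$ makes their columns $\xi_{jc}=Y_je_c$ available. The columns of the blocks of $AY$ are $\zeta_{ic}=\sum_jA_{ij}\xi_{jc}$.

A rank decomposition of $\langle k,k,b\rangle$ gives rational numbers $\alpha,\beta,\gamma$ such that
$$\zeta_{ic}=\sum_{r=1}^{R(\langle k,k,b\rangle)}\gamma^r_{ic}\Big(\sum_{i',j}\alpha^r_{i'j}A_{i'j}\Big)\Big(\sum_{j',c'}\beta^r_{j'c'}\xi_{j'c'}\Big).$$
This is an identity between coefficients, so it remains valid for matrices $A_{ij}$ and vectors $\xi_{jc}$. In each term, the second bracket is available and the first bracket is the matrix of one gate. Hence the $\zeta_{ic}$ become available, and we transpose back.

The total is at most $R(\langle k,k,b\rangle)+8kb$ gates. Finally, $R(\langle k,k,b\rangle)\ge kb$, because the product has $kb$ linearly independent entries. ∎

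### A.3 Proof of Theorem 4.1

Write the guest in the form (1), padding it with unused layers if necessary. Put $a_{ts}=0$ for $L+1<t<N$.

Every pair $0\le s<t<N$ lies in exactly one product $I\times J$, where $I$ and $J$ are the left and right halves of a dyadic interval. Let $A_{J,I}=(a_{ts})_{t\in J,s\in I}$, and let $Y_I$ have rows $y_s$ for $s\in I$. Then
$$u_t=\sum_{(I,J):\,t\in J}\big(\text{row }t\text{ of }A_{J,I}Y_I\big).\tag{3}$$

The host starts from $y_0=x$ and performs the following steps for $t=1,\dots,L+1$.

1. Store the slices of $y_{t-1}$.
2. For the pair $(I,J)$ with $\min J=t$, apply Lemma A.2 to $A_{J,I}$ and to each slice of $Y_I$.
3. By (3), all slices of $u_t$ are now available. Since $u_t\ge0$, produce a node equal to $u_t$.
4. If $t\le L$, apply one layer carrying $W_t$ to obtain $y_t$. If $t=L+1$, output $u_t$.

The wiring is acyclic and independent of the guest. By induction on $t$, the host computes (1) exactly, for all $x\ge0$ and all $W$.

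Steps 1, 3 and 4 use $O(L)$ layers. There are at most $N/(2\Delta)$ pairs with $|I|=\Delta$. By Lemma A.2, each scale $\Delta\le b$ costs $O(N)$ layers, and each scale $\Delta=kb$ costs $O((K/k)R(\langle k,k,b\rangle))$ layers. Summing over the $\log_2N$ scales proves the theorem. ∎

## B Lower Bound

### B.1 Three Lemmas

We regard tensors as real trilinear forms. A *restriction* of $T$ is obtained by substituting a linear map in each of its three arguments. Write $S\trianglelefteq T$ if $S$ is a limit of restrictions of $T$. This relation is transitive and respects direct sums and tensor products. Let $r\odot T$ denote the direct sum of $r$ copies of $T$.

**Lemma B.1** (Cancellation). *If $S$ is rational, $T\ne0$, and $S\otimes T\trianglelefteq r\odot T$, then $\widetilde R(S)\le r$.*

*Proof.* By induction, $S^{\otimes j}\otimes T\trianglelefteq r^j\odot T$. Since $T\neq0$, the tensor $S^{\otimes j}$ is a restriction of the left side. Its border rank is therefore at most $C_Tr^j$, where $C_T$ is the real rank of $T$. By (F2), $\widetilde R(S)^j\le C_Tr^j$. Let $j\to\infty$. ∎

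**Lemma B.2** (Few translates span). *Let $V\subseteq\mathbb R^{n\times n}$ be a subspace of dimension at least $n^2/2$. There are $q=\lfloor2\log_2n\rfloor+1$ maps $\phi_i(E)=P_iEQ_i^\top$, with $P_i$ and $Q_i$ signed permutation matrices, such that $\sum_i\phi_i(V)=\mathbb R^{n\times n}$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $V$. Average $\phi\Pi\phi^{-1}$ over all maps $\phi$ of this form. The signs cancel the off-diagonal entries, and the permutations equalize the diagonal entries. The average is therefore $(\dim V/n^2)I$.

Let $V'$ be the orthogonal complement of the translates chosen so far, with projector $\Pi'$. For some $\phi$, the matrix $\Pi'\phi\Pi\phi^{-1}\Pi'$ has trace at least $\dim V'/2$. Its eigenvalues lie in $[0,1]$, so its rank is also at least $\dim V'/2$. Adding $\phi(V)$ thus at least halves the codimension. After $q$ steps the codimension is less than one. ∎

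We use standard properties of semialgebraic sets and functions: quantifier elimination, definable choice, one-variable monotonicity, and $C^r$ cell decomposition (van den Dries, 1998). All boxes below are open and nonempty.

**Lemma B.3** (Regularity near $\varepsilon=0$). *Let $Q\subseteq\mathbb R^d$ be a box.*

*(a) Given finitely many semialgebraic functions on $Q\times(0,\varepsilon_0)$, we can shrink $Q$ and $\varepsilon_0$ so that each is $C^3$ and has constant sign in $\{-,0,+\}$.*

*(b) Suppose that $f$ is semialgebraic and $f(z,\varepsilon)\to0$ as $\varepsilon\to0$, for each $z\in Q$. Then we can shrink $Q$ so that all $z$-derivatives of $f$ of order at most three also tend to zero pointwise.*

*Proof.* (a) Take a $C^3$ cell decomposition adapted to the functions and their signs, with $\varepsilon$ as the last coordinate. Over an open base cell in $Q$, the lowest band above $\varepsilon=0$ has the form $0<\varepsilon<\xi(z)$, with $\xi$ continuous and positive. Choose a box with compact closure in that base cell.

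(b) By (a), we may assume that $f$ is $C^3$. By monotonicity, $\ell(z)=\lim_{\varepsilon\to0}\partial_if(z,\varepsilon)$ exists in $[-\infty,\infty]$. One of the semialgebraic sets $\{\ell>0\}$, $\{\ell<0\}$ and $\{\ell=0\}$ contains a box.

Suppose that the first one does. Apply (a) to $\min\{\ell,1\}$ and shrink the box so that $\ell>c$ on it, for a constant $c>0$. Apply (a) again, to $\partial_if-c$. Its constant sign must be positive. Hence $f(z+he_i,\varepsilon)-f(z,\varepsilon)\ge ch$ for some fixed $z$, some fixed $h>0$, and all small $\varepsilon$. This contradicts $f\to0$. The second set is excluded in the same way, so $\ell=0$ on a box.

Repeat this argument for each of the finitely many derivatives, in increasing order. ∎

### B.2 Proof of Theorem 4.2

Put $U=|\mathcal B|$. Consider first the chain with $L$ layers, with all inputs and weights equal to one. Lowering any single weight to zero changes its output. A sufficiently accurate configuration must therefore contain each of the $Lm^2$ weights, which gives $U\ge L$.

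Now let $n=km$, so that $2n\le L$. If $U>n^2/(4m)=k^2m/4$, then (2) follows from $\widetilde R(\langle k,k,m\rangle)\le k^2m$. We may therefore assume that
$$2Um\le n^2/2.\tag{4}$$

**Step 1: a family of guests.** For a nonnegative integer matrix $A$ of size $n\times n$, consider the guest
$$y_s=\sigma(W_sx),\qquad y_{n+t}=\sigma\Big(W_{n+t}\sum_{s=1}^nA_{ts}y_s\Big)\qquad(1\le s,t\le n),$$
with output $\sum_ty_{n+t}$. Set $x=e_1$, $W_s=Y_se_1^\top$ and $W_{n+t}=e_1Z_t^\top$, where $Y_s,Z_t\in(0,1)^m$. The first coordinate of the output is
$$\tau(A,Y,Z)=\sum_{s,t}A_{ts}\,Z_t^\top Y_s .$$
As a trilinear form, $\tau$ is the tensor $\langle n,n,m\rangle$.

**Step 2: from integer wirings to an open set.** The *pattern* of a configuration records which host weights are constant, and which guest weight each remaining one copies. There are finitely many patterns.

Under a pattern $\iota$, layer $u$ of the host has matrix $\Theta_u+\Phi_u(Y,Z)$. Here $\Phi_u$ is a linear map determined by $\iota$, and $\Theta_u$ is constant. Let $G_\iota(\Theta,Y,Z)$ be the first output coordinate of the host at $x=e_1$. Define the semialgebraic set
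$$S_\iota=\Big\{A\in\mathbb R^{n\times n}:\ \forall\varepsilon>0\ \ \exists\Theta\ \ \forall(Y,Z)\in(0,1)^{2nm}:\ |G_\iota(\Theta,Y,Z)-\tau(A,Y,Z)|\le\varepsilon\Big\}.$$

For each guest, some pattern occurs for arbitrarily small $\varepsilon$. So the sets $S_\iota$ cover all nonnegative integer matrices.

A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, namely the product of the nonzero polynomials in a quantifier-free description of it. No nonzero polynomial vanishes on all nonnegative integer matrices. Hence some $S_\iota$ contains a box. Fix this pattern, and use definable choice to select a semialgebraic witness $\Theta(A,\varepsilon)$ on that box.

**Step 3: fixing the activation pattern.** Apply Lemma B.3(a), with $z=(A,Y,Z)$, to the entries of $\Theta$ and to all preactivations of the host. On a smaller box and for small $\varepsilon$, the map $\Theta$ is $C^3$ and every preactivation has constant sign. There, each ReLU can be replaced by multiplication with a fixed $0$ or $1$. The host then agrees with a linear network, whose output is a polynomial in its weights.

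Next apply Lemma B.3(b) to $G_\iota(\Theta(A,\varepsilon),Y,Z)-\tau(A,Y,Z)$, and fix a point of the resulting box. Let $T_\varepsilon(E,\dot Y,\dot Z)$ be the mixed third derivative of $G_\iota(\Theta(A,\varepsilon),Y,Z)$ at this point, taken in direction $E$ for $A$, $\dot Y$ for $Y$, and $\dot Z$ for $Z$. Since $\tau$ is trilinear,
$$T_\varepsilon\to\tau\qquad(\varepsilon\to0).\tag{5}$$

**Step 4: the contribution of one layer.** In the linear network, let $h_u\in\mathbb R^m$ be the input of layer $u$. Let $g_u\in\mathbb R^m$ be the gradient of the output with respect to that layer's preactivation. Put $M_u(E)=\partial_A\Theta_u[E]$, which is linear in $E$ and independent of $(Y,Z)$.

By the chain rule, the derivative of the output in direction $E$ is $\sum_ug_u^\top M_u(E)h_u$. Differentiating in $Y$ and in $Z$ gives
$$T_\varepsilon=\sum_{u=1}^U\Big[(\partial_Zg_u)^\top M_u\,\partial_Yh_u+(\partial_Zh_u)^\top M_u^\top\,\partial_Yg_u+g_u^\top M_u\,\partial_Y\partial_Zh_u+(\partial_Y\partial_Zg_u)^\top M_u\,h_u\Big].$$

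Each of the first two terms is a restriction of the tensor $\Gamma(M,h,g)=g^\top Mh$, which is $\langle m,m,1\rangle$. The last two terms vanish whenever
$$g_u^\top M_u(E)=0\quad\text{and}\quad M_u(E)h_u=0\qquad\text{for all }u.$$
Here $g_u$ and $h_u$ are evaluated at the fixed point, so these are at most $2Um$ linear conditions on $E$. By (4), they hold on a subspace of dimension $\lceil n^2/2\rceil$. Let $\Pi_\varepsilon$ be its orthogonal projector. Then $T_\varepsilon(\Pi_\varepsilon\cdot,\cdot,\cdot)$ is a restriction of $2U\odot\Gamma$.

By compactness, $\Pi_\varepsilon$ converges along some sequence $\varepsilon\to0$. The limit $\Pi$ is the orthogonal projector onto a subspace $V$ of the same dimension. By (5),
$$\tau(\Pi\,\cdot,\cdot,\cdot)\trianglelefteq2U\odot\Gamma.\tag{6}$$

**Step 5: cancelling the layer tensor.** By Lemma B.2, there are linear maps $\lambda_i:\mathbb R^{n\times n}\to V$ with $E=\sum_{i=1}^qP_i\lambda_i(E)Q_i^\top$ for all $E$. Regard $Y$ and $Z$ as $n\times m$ matrices, so that $\tau(E,Y,Z)=\operatorname{tr}(Z^\top EY)$. Then
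$$\tau(E,Y,Z)=\sum_{i=1}^q\tau\big(\Pi\lambda_i(E),\,Q_i^\top Y,\,P_i^\top Z\big).$$
Together with (6), this gives
$$\langle k,k,m\rangle\otimes\langle m,m,1\rangle\cong\langle n,n,m\rangle\trianglelefteq2qU\odot\langle m,m,1\rangle .$$
Lemma B.1 yields $\widetilde R(\langle k,k,m\rangle)\le2qU$. Since $n\le L/2$, we have $q\le2\log_2L$, and (2) follows.

**Step 6: polynomially many nodes suffice.** The hosting assumption entered the proof of (2) only in Step 2. Write the host in the form (1), and include its neuron values in the last universal quantifier defining $S_\iota$. By (4), the resulting formula has three quantifier blocks, $L^{O(1)}$ variables, and $L^{O(1)}$ polynomials of bounded degree.

For a bounded number of blocks, quantifier elimination is singly exponential (Basu et al., 2006, Theorem 14.16). It therefore describes $S_\iota$ by $2^{L^{O(1)}}$ polynomials of degree $2^{L^{O(1)}}$. There are at most $(1+Lm^2)^{Um^2}=2^{L^{O(1)}}$ patterns.

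If every $S_\iota$ had empty interior, their union would lie in the zero set of one nonzero polynomial of degree $D\le2^{L^{O(1)}}$. Such a polynomial cannot vanish on all of $\{0,\dots,D\}^{n\times n}$. Guests with $A$ in this grid need only $O(n^2\log 2D)=L^{O(1)}$ nodes, so these guests suffice for Step 2. ∎

## C The Exponent

### C.1 Proof of Theorem 4.3

Layerwise hosting is the strongest of the three notions and approximate hosting is the weakest. It is therefore enough to match Theorems 4.1 and 4.2.

**Lower bound.** For $\mu\ge1$, use $|\mathcal B|\ge L$. For $\mu<1$, we have $\lfloor L/(2m)\rfloor=L^{1-\mu+o(1)}$. By (F1), the right side of (2) is $L^{e(\mu)+o(1)}$.

**Upper bound.** Since $e(\mu)\ge1$, the term $L\log L$ in Theorem 4.1 is within the claimed bound. The sum is eventually empty if $\mu>1$. So assume that $\mu\le1$ and $K\ge2$.

First, uniformly over $k,b\le L$,
$$R(\langle k,k,b\rangle)\le L^{o(1)}\,\widetilde R(\langle k,k,b\rangle).\tag{7}$$
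To see this, fix $\delta>0$ and round $\log_Lk$ and $\log_Lb$ up to multiples of $\delta$. Only finitely many rounded pairs occur. For large $L$, the definition of $\omega(\cdot,\cdot,\cdot)$ and (F1) then bound the ratio of the two ranks by $L^{4\delta}$.

Second, put $p=K/k$ and $r=R(\langle K,K,b\rangle)$, and note that $r\ge p$. Restricting the left factor of the product to block diagonal matrices gives
$$p\odot\langle k,k,b\rangle\trianglelefteq\langle K,K,b\rangle\trianglelefteq\lceil r/p\rceil\odot\big(p\odot\langle1,1,1\rangle\big).$$
Lemma B.1 with $T=p\odot\langle1,1,1\rangle$ gives $\widetilde R(\langle k,k,b\rangle)\le\lceil r/p\rceil\le2r/p$.

Combining this with (7), each of the $O(\log L)$ terms in Theorem 4.1 is at most $L^{o(1)}\widetilde R(\langle K,K,b\rangle)$. Since $K=L^{1-\mu+o(1)}$ and $b=L^{\mu+o(1)}$, (F1) shows that this is $L^{e(\mu)+o(1)}$. ∎

### C.2 Proof of Corollary 4.4

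By homogeneity, $e(1/2)=\omega/2$. This gives $U(m^2,m)=m^{\omega+o(1)}$, and shows that $e(1/2)=1$ forces $\omega=2$. Conversely, for $1/2\le\mu\le1$, (F1) gives
$$1\le e(\mu)\le(1-\mu)\omega+(2\mu-1).$$
The right side equals $1$ when $\omega=2$.

The lower bound $e(\mu)\ge\max\{1,2-2\mu\}$ is part of (F1). For the upper bounds, we use the following result over $\mathbb C$ (Uznański, 2026; Li, 2026):
$$\omega(1,1,\kappa)=2\quad(0\le\kappa\le\tfrac12),\qquad\omega(1,1,\kappa)\le1+\kappa+\frac1{4\kappa}\quad(\kappa\ge\tfrac12).$$
It also holds over $\mathbb Q$, by (F2). For $\mu<1$, substitute $\kappa=\mu/(1-\mu)$ into $e(\mu)=(1-\mu)\,\omega(1,1,\kappa)$. ∎

## D Expressivity

### D.1 Proof of Theorem 4.5

**The linear bound.** We count oscillations, as in Telgarsky (2016). Put $r=m-1$. Let $\varphi:[0,1]\to[0,1]$ interpolate the values $\varphi(i/r)=i\bmod2$ linearly. It is a linear combination of the $r$ functions $\sigma(\xi-i/r)$ with $0\le i<r$.

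On inputs $(\xi,1,0,\dots,0)$, each layer of a chain can use $r$ neurons for these functions and one neuron to carry the constant $1$. With the last layer as a readout, the chain computes the $(L-1)$-fold iterate of $\varphi$. This iterate passes between $0$ and $1$ exactly $r^{L-1}$ times. A piecewise linear function within $1/3$ of it at all its extrema has at least $r^{L-1}$ pieces.

On the same segment, each layer of $\mathcal B$ splits each existing linear piece into at most $m+1$ pieces. Hence $(m+1)^{|\mathcal B|}\ge(m-1)^{L-1}$. For $m\ge3$, this gives $|\mathcal B|\ge(L-1)/2$.

**The quadratic bound.** Put $n=\lfloor(L-1)/2\rfloor$. For every nonnegative rational $n\times n$ matrix $A$, an architecture with $2n+1$ layers computes, in its first output coordinate,
$$f_A(x)=\sum_{t=1}^n\sigma\Big(\sum_{s=1}^nA_{ts}\,\sigma(x_1-sx_2)-x_3\Big).$$
Indeed, $n$ layers compute $\sigma(x_1-sx_2)e_1$, and one layer computes $x_3e_2$. Skip connections supply the numerators of $A$. The last $n$ layers divide by the common denominator and apply the outer ReLUs.

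For $1\le i,j\le n$, define the test point
$$x^{ij}=\Big(j+1,\ 1,\ \big(i-\tfrac12\big)\tfrac{j(j+1)}2,\ 0,\dots,0\Big).$$
At this point, the $t$-th inner sum is $c_{tj}(A)=\sum_{s\le j}(j+1-s)A_{ts}$. The linear map $A\mapsto(c_{tj}(A))$ is triangular with unit diagonal, so it is invertible.

At the matrix $A^0$ with $A^0_{ts}=t$, we have $c_{tj}=tj(j+1)/2$. For $A$ near $A^0$, exactly the terms with $t\ge i$ are active, so
$$f_A(x^{ij})=\sum_{t\ge i}\big(c_{tj}(A)-x^{ij}_3\big).$$
Taking differences in $i$ shows that $A\mapsto(f_A(x^{ij}))_{i,j}$ is an invertible affine map near $A^0$. Hence the vectors of test values produced by guests are dense in an open subset of $\mathbb R^{n^2}$.

The vectors of test values produced by $\mathcal B$ form the image of $\mathbb R^{|\mathcal B|m^2}$ under a semialgebraic map. This image and its closure both have dimension at most $|\mathcal B|m^2$ (van den Dries, 1998, Chapter 4). By hypothesis, the closure contains that open set. Therefore $|\mathcal B|m^2\ge n^2$. ∎
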